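# A Short Convergence Proof for the Synthesis of Recursive Processes by μ-calculus

Claude

*Autonomous unpublished manuscript*

**Abstract** Kimura, Togashi and Shiratori (1994) give a backtracking algorithm that reads facts of an unknown process, written in μ-calculus without $\vee$ and $\mu$, and edits a conjectured process after each fact. Their main theorem says that the conjectures converge in the limit to a process with all such properties of the target. Two formulae show that this is false for the algorithm as printed. This paper replaces its rules for closing loops by a bound on the number of process constants, raised only when the search fails, and proves the full conclusion for the corrected algorithm. The assumptions are the original ones: the alphabet is finite, and some recursive (hence finite-state) process satisfies the facts. The proof consists of two elementary lemmas and a counting argument. It also covers $\vee$ and $\mu$, and if every μ-calculus fact of the target is enumerated, the limit is strongly equivalent to the target.

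**key words** μ-calculus, CCS, process algebra, inductive inference

## 1 Introduction

Inductive inference asks for a procedure whose conjectures about an unknown object become correct and stop changing as data accumulate. Gold [3] introduced this criterion for languages, and Shapiro [13] applied it to logical theories inferred from facts.

In process algebra, the object is a term of a calculus such as CCS [11] and the data are modal formulae. Togashi and Kimura [14] treated basic processes. Kimura, Togashi and Shiratori [6] went on to recursive processes, with facts in a fragment $\mathcal L_d$ of the μ-calculus. They state that their Algorithm 21 answers each fact with a process satisfying all facts so far (Theorem 22), and that the answers converge to some $p'$ with $p\le_d p'$, where $p$ is the target (Theorem 24). Termination is argued there by a case analysis of loop unwinding. The other proofs are omitted.

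These theorems cannot be proved literally, because the printed algorithm can miss a cycle of length two (Proposition 13). This paper proves both conclusions, under the original hypotheses, for a corrected algorithm. As before, it reads one fact at a time, decomposes the fact into labels on process constants, adds the transitions they require, and backtracks over earlier facts. What changes is the treatment of loops. A new transition may lead to any of $N$ constants, and each fixed point is unfolded $N$ times. Merging of constants and the predicate *is-remake* are then unnecessary.

The proof rests on one observation: *the search withdraws a conjecture only if the next fact refutes it.* Only finitely many conjectures are possible, and a refuted one never returns. So from some point on the conjecture can only gain transitions, and it can gain only finitely many.

The ingredients have earlier sources. Discarding refuted conjectures is Gold's identification by enumeration [3]; see [5] for enumeration of processes. If any convergent procedure will do, Gold's method with a model checker already supplies one, and I do not claim to shorten that argument. It does not suffice for a procedure directed by the facts, which may alter a conjecture that is already correct. Reusing constants as witnesses is familiar from tableaux for finite satisfiability [1]. Raising a bound on the number of states is used in [12, 15], and finite iteration of fixed points is standard in model checking [2].

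The authors of [6] published later versions [7, 9] and an extension to a wider class of formulae [8]. I have not had their full texts. The counterexample and the comparison of proofs therefore concern [6] only, and no priority is claimed for admitting $\vee$ and $\mu$.

Section 2 fixes the notation and eliminates fixed points. Section 3 gives the algorithm, the two theorems and the counterexample. No result of [6] is used.

## 2 Preliminaries

### 2.1 Algebraic Processes

Fix a finite alphabet $\mathcal A$ of actions.

**Definition 1** A *process* is a closed term built from $\mathbf 0$, process constants, prefixes $a.p$, sums $p+q$ and recursion $\mathbf{rec}\,c.p$. Transitions $p\xrightarrow{a}q$ and strong equivalence $\sim$ are those of CCS [11]. The number of states reachable from $p$, including $p$, is written $|p|$. □

This number is finite: once every recursion is written as a defining equation, each state reached by a transition is a subterm that follows a prefix. Conversely, a transition system on finitely many constants is presented by the equations
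$$c\stackrel{\rm def}{=}\sum_{c\xrightarrow{a}d}a.d ,$$
where the summands are written in a fixed order and the empty sum is $\mathbf 0$.

### 2.2 μ-calculus

**Definition 2** The set $\mathcal L$ of *formulae* is given by
$$A::=T\mid F\mid x\mid A\wedge A\mid A\vee A\mid\langle a\rangle A\mid[a]A\mid\nu x.A\mid\mu x.A .$$
The formulae without $\vee$ and $\mu$ form $\mathcal L_d$. □

The semantics is the usual one [10]. In particular, $\nu$ and $\mu$ denote greatest and least fixed points of monotone maps on sets of states, and truth at a state depends only on the states reachable from it. The negation of a closed formula is expressed by exchanging each operator with its dual.

**Definition 3** $p\le_d q$ means that $q$ satisfies every closed formula of $\mathcal L_d$ that $p$ satisfies. □

**Definition 4** For $N\ge1$, the *unfolding* $A^{(N)}$ is obtained by removing the fixed points of $A$ from the inside out. The operation leaves $T$, $F$ and variables unchanged, and commutes with $\wedge,\vee,\langle a\rangle,[a]$. For $\nu x.f$, put
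$$g_0=T,\qquad g_{k+1}=f^{(N)}[g_k/x],\qquad(\nu x.f)^{(N)}=g_N .$$
For $\mu x.f$, do the same with $g_0=F$. □

Thus $A^{(N)}$ has no fixed point operators, and it is closed if $A$ is.

**Lemma 5** *In a transition system with $N$ states, $A$ and $A^{(N)}$ hold at the same states, under every valuation of the free variables.*

**proof** Use induction on $A$. Only fixed points need an argument. For $\nu x.f$, let $\Phi(W)$ be the set of states satisfying $f$ when $x$ denotes $W$, and let $Q$ be the set of all states. By the induction hypothesis, $g_k$ defines $\Phi^k(Q)$. These sets decrease and $Q$ has $N$ elements, so $\Phi^N(Q)$ is a fixed point. By monotonicity it contains every fixed point. The case of $\mu$ is dual. □

## 3 Synthesis algorithm for a recursive process

### 3.1 Enumeration of facts

**Definition 6** An *enumeration of facts of $p$ over* $L\subseteq\mathcal L$ is a sequence $A_1,A_2,\dots$ listing exactly the closed formulae of $L$ that $p$ satisfies. Any order and any repetitions are allowed. □

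An enumeration in the sense of [6, Definition 20] contains each formula or its negation. If $p$ satisfies it, it is therefore an enumeration of facts of $p$ over $\mathcal L$. Its members in $\mathcal L_d$, which are the input in [6], form an enumeration over $\mathcal L_d$. The algorithm below accepts any sequence of closed formulae, and it is given neither $p$ nor $|p|$.

### 3.2 Synthesis algorithm

For a bound $N$, let $K_N=\{c_0,\dots,c_{N-1}\}$. The initial state is always $c_0$.

**Definition 7** A *draft* $S$ is a finite set of *transitions* $c\xrightarrow{a}d$ and *labels* $c:B$, where $c,d\in K_N$ and $B$ is closed and has no fixed point operators. Its transitions form a transition system $G(S)$ on $K_N$.

A draft is *true in* a transition system $G$ on $K_N$ if all its transitions belong to $G$, and $c\models B$ in $G$ for each of its labels $c:B$.

The members of $S$ raise the following *demands*. A demand is *met* if one of its options is a subset of $S$.

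| Members of $S$ | Options |
|---|---|
| $c:F$ | none |
| $c:B_1\wedge B_2$ | $\{c:B_1,\ c:B_2\}$ |
| $c:B_1\vee B_2$ | $\{c:B_1\}$ or $\{c:B_2\}$ |
| $c:\langle a\rangle B$ | $\{c\xrightarrow{a}d,\ d:B\}$, one option for each $d\in K_N$ |
| $c:[a]B$ and $c\xrightarrow{a}d$ | $\{d:B\}$ |

□

**Algorithm 8 (Synthesis algorithm)**

Input: closed formulae $A_1,A_2,\dots$

Output: processes $p_1,p_2,\dots$

```
mpstart :- for N = 1, 2, ... call mp(N, ∅).
                % N is raised only when mp fails; the input is then reread.

mp(N, S) :- read-formula(A),
            makeproc(N, S ∪ {c0 : A^(N)}, X),
            write-process(X),          % c0 with the equations of G(X)
            mp(N, X).

makeproc(N, S, S) :- every demand of S is met.
makeproc(N, S, X) :- select one unmet demand of S,
                     choose an option O of it,     % the only choice point
                     makeproc(N, S ∪ O, X).
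```

Execution is depth-first. As in [6], backtracking passes through the input and output predicates, so the facts read are stored. The output $p_n$ is the process written the first time that $A_n$ is processed successfully. Demands may be selected, and options ordered, by any effective rule. □

Call $X$ a *result* for $S$ if *makeproc*$(N,S,X)$ can return it.

**Lemma 9** *Let $S$ be a draft.*

1. *The search made by makeproc on $S$ is finite, and every result contains $S$.*
2. *Every result $X$ is true in $G(X)$.*
3. *If $S$ is true in $G$, then some result is true in $G$.*

**proof** 1. Each demand has finitely many options. An option of an unmet demand adds at least one new member, and nothing is removed. All members come from one finite set: the transitions on $K_N$, and the labels whose formula is a subformula of a formula in $S$.

2. We show by induction on $B$ that $c:B\in X$ implies $c\models B$ in $G(X)$. The case $T$ is trivial, and $F$ cannot occur because its demand cannot be met. In each other case the demands of $c:B$ are met. By the induction hypothesis, this is exactly the truth condition for the outermost operator of $B$.

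3. By the same truth conditions, each demand of a draft true in $G$ has an option true in $G$. Choose such an option at every step. By part 1 this ends in a result, which is true in $G$. □

The call *mp*$(N,\emptyset)$ is a depth-first search of a tree $\mathcal T_N$. The root, at level $0$, is $\emptyset$. The children of a node $S$ at level $n$ are the results for $S\cup\{c_0:A_{n+1}^{(N)}\}$. Lemma 5 and Lemma 9(3) give:

> $(*)$ If a node at level $n$ is true in $G$, and $c_0\models A_{n+1}$ in $G$, then the node has a child that is true in $G$.

Let $S_n$ be the first node at level $n$ that the algorithm visits, and let $N_n$ be the bound at that time. Then $p_n$ is $c_0$ with the equations of $G(S_n)$.

**Theorem 10** *Suppose that some process $q$ satisfies $A_1,\dots,A_n$. Then Algorithm 8 outputs $p_n$ after finitely many steps, $p_n$ satisfies $A_1,\dots,A_n$, and $N_n\le|q|$.*

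**proof** Name the states of $q$ by the constants of $K_{|q|}$, with $c_0$ for $q$. The empty draft is true in this system, so $n$ applications of $(*)$ give a node at level $n$ of $\mathcal T_{|q|}$. By Lemma 9(1), the search of any $\mathcal T_N$ either reaches level $n$ or fails, after finitely many steps. Hence level $n$ is reached with a bound $N_n\le|q|$.

The node $S_n$ contains $c_0:A_k^{(N_n)}$ for all $k\le n$. By Lemma 9(2) and Lemma 5, $p_n$ satisfies these $A_k$. □

**Definition 11** The outputs *converge in the limit* to $p'$ if $p_n=p'$ for all sufficiently large $n$. □

**Theorem 12** *Suppose that some process $p$ satisfies all of $A_1,A_2,\dots$. Then the outputs of Algorithm 8 converge in the limit to a process $p'$ that satisfies all of them and has at most $|p|$ constants. Moreover:*

1. *If the input is an enumeration of facts of $p$ over $\mathcal L_d$, then $p\le_d p'$.*
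2. *If it is an enumeration of facts of $p$ over $\mathcal L$, then $p\sim p'$.*

**proof** By Theorem 10, every $p_n$ is defined and $N_n\le|p|$. So only finitely many different outputs are possible. If $p_n\not\models A_{n+1}$, then $p_n$ is never output again, because all later outputs satisfy $A_{n+1}$. Hence there is an $n_0$ such that $p_n\models A_{n+1}$ for all $n\ge n_0$.

Let $n\ge n_0$. By Lemma 9(2), $S_n$ is true in $G(S_n)$. So $(*)$, applied with $G=G(S_n)$, shows that $S_n$ has a child. The search goes from $S_n$ to its first child, and it has visited no node at level $n+1$ before. That child is therefore $S_{n+1}$, which gives
$$N_{n+1}=N_n\qquad\text{and}\qquad S_n\subseteq S_{n+1}.$$

From $n_0$ on, the transitions of $S_n$ thus form an increasing sequence of subsets of a fixed finite set. This sequence is eventually constant, so the outputs converge to some $p'$. By Theorem 10, $p'$ satisfies every $A_k$.

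Part 1 is now Definition 3. In part 2, $p$ and $p'$ satisfy the same closed formulae, since these are closed under negation. By the Hennessy–Milner theorem [4], finitely branching processes that satisfy the same closed formulae without fixed points are strongly equivalent. □

The search never returns above $S_n$ for $n\ge n_0$. So convergence also holds if the processes rewritten during backtracking are counted as outputs.

### 3.3 Why the correction is needed

This subsection is not used in the proofs above. Algorithm 21 of [6] starts from $c_0\stackrel{\rm def}{=}\mathbf 0$ and builds loops by the following clauses.

- **(i)** To make $c_i$ satisfy $\nu x.f(x)$, it makes $c_i$ satisfy $f(x_i)$. The index records the constant.
- **(ii)** To make $c_i$ satisfy $\langle a\rangle B$, it passes $B$ to an existing $a$-successor or creates a fresh one. A fresh successor also receives each $B'$ such that $[a]B'$ is recorded at $c_i$.
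- **(iii)** To make $c_j$ satisfy $x_i$ with $j\ne i$, it either identifies $c_j$ with $c_i$ or, if *is-remake* permits, makes $c_j$ satisfy $\nu x_i.f(x_i)$.

Apart from backtracking, its clauses change a process only by adding constants, transitions or labels, and by identifying constants.

**Proposition 13** *Let $p=\mathbf{rec}\,c.(a.a.c+b.\mathbf 0)$, and let*
$$A_1=\nu x.\langle a\rangle x,\qquad A_2=\nu y.\bigl(\langle b\rangle T\wedge[a]([b]F\wedge[a]y)\bigr).$$
*Both formulae belong to $\mathcal L_d$ and hold of $p$. However is-remake is defined, no output of Algorithm 21 of [6] on an input beginning with $A_1$ satisfies $A_2$.*

**proof** The formula $A_1$ says that there is an infinite $a$-path. The formula $A_2$ says that $b$ is possible after every even number of $a$-steps and impossible after every odd number. Both hold of $p$.

Suppose that $A_1$ is applied at a constant $c_i$ with no transitions and no label other than $T$, as it is initially. By (i) and (ii), a fresh $a$-successor $c_j$ is created and receives $x_i$. By (iii), either $c_j$ is identified with $c_i$, giving $c_i\xrightarrow{a}c_i$, or the same situation recurs at $c_j$.

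So every way of completing $A_1$ yields an $a$-path from the initial state to a state with an $a$-transition to itself. Additions and identifications preserve such a path, so every output has one. Its last state is reached after both an even and an odd number of $a$-steps, which contradicts $A_2$. □

Thus Theorem 22 of [6] fails for $n=2$, and Theorem 24 fails for every enumeration of facts of $p$ that begins with $A_1$.

One might instead read (iii) as passing $f(x_i)$ to $c_j$, keeping the old index so that the loop grows longer. Then every way of completing $A_1$ puts $c_0$ on an $a$-cycle. No output can then satisfy $\langle b\rangle T\wedge[a]\nu y.([b]F\wedge[a]y)$, although $b.\mathbf 0+a.\mathbf{rec}\,c.a.c$ satisfies both this formula and $A_1$. So this reading fails too.

## 4 Conclusion

The termination, correctness and convergence claims of [6] hold for Algorithm 8 under their original hypotheses, although they do not all hold for the algorithm printed there. Termination comes from the growth of a draft inside a finite set. Convergence comes from the fact that an unrefuted conjecture can guide the next step of its own search. Neither argument needs an analysis of loops or a restriction on the logical operators.

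No efficiency is claimed: unfoldings can be exponentially large, and the search over options can take exponential time. If the facts read have no model, the algorithm raises $N$ forever and does not report the inconsistency.
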